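# Observed and Expected Fisher Information under Exact Conditioning in Rational-Score and Mixture Models

Claude

*Autonomous unpublished manuscript*

# Abstract

The case for the observed Fisher information rests on conditioning on an ancillary statistic that is sufficient jointly with the maximum likelihood estimate (MLE). Outside transformation models, such a statistic is generally believed not to exist. We study exact conditioning for i.i.d. samples from regular real-analytic densities of two kinds: those whose logarithmic gradient in the observation is rational in the parameter, and finite mixtures of Gaussian type with free weights. Full exponential families, where the observed and expected information agree, are excluded.

For $p$ parameters and $n\ge 3p+2$ observations, we construct an exact ancillary that, with the MLE, determines the unordered sample whenever the MLE is a nondegenerate root of the likelihood equation. Outside a closed null set of parameter values, we then find all possible limits, at order $n^{-1/2}$, of the scaled conditional covariance of the MLE given an exact ancillary. One ancillary complement reproduces the observed information, which extends the theorem of Efron and Hinkley to these models. Another reproduces the expected information. In the worst case over exact ancillaries, and for every contrast, the inverse expected information has the smallest asymptotic mean squared error among weighted averages of the two inverses. The ancillaries are only claimed to be measurable. An example shows that the algebraic assumption cannot be dropped.

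# Chapter 1. Introduction

This chapter states the problem and reviews earlier work. Section 1.3 summarizes the results, and Section 1.4 lists the standard facts used in the proofs.

## 1.1 Motivation

Let $\hat\theta_n$ be the MLE of $\theta\in\mathbb R^p$. Write $F(\theta)$ for the expected Fisher information per observation and $\bar H_n(\theta)$ for the Hessian of the negative log-likelihood divided by $n$. The accuracy of $\hat\theta_n$ is reported through either $F(\hat\theta_n)^{-1}$ or $\bar H_n(\hat\theta_n)^{-1}$. These matrices differ at order $n^{-1/2}$, and which is better depends on the target.

Efron and Hinkley (1978) take the target to be $n\operatorname{cov}(\hat\theta_n\mid a)$, where $a$ is ancillary and $(\hat\theta_n,a)$ is sufficient. They prove that the observed information is better in scalar translation families. Cao (2013) takes the target to be $n\operatorname{cov}(\hat\theta_n)$ and shows that the expected information is asymptotically at least as good, entry by entry.

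Cao gives three reasons for leaving the conditional framework. An exact ancillary complement is typically unavailable, a point quoted from DiCiccio (2008). When there is one, it need not be unique. Finally, the exact theory covers only a narrow class of models.

Each reason raises a mathematical question. Do exact complements exist in a model such as a Gaussian mixture? If there are many, which conditional covariances do they produce? Which information matrix do they favor? We answer these questions for two broad classes of continuous models.

## 1.2 Literature review

Fisher (1934) found exact complements in location and scale families. The general existence question goes back to his problem of the Nile (Fisher, 1936). Kagan and Malinovsky (2013) review that problem for curved exponential families, and Chèze and Ollivier (2026) study its land-division form. For exponential families with polynomial constraints, Wijsman (1958) used differential operators to construct statistics with constant expectation. Linnik (1968) developed this method for similar tests.

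Extensions of the Efron–Hinkley theorem have relied on approximate ancillaries; see Cox (1980), Barndorff-Nielsen (1980), Amari (1982), and Fraser, Fraser and Staicu (2010). The closest result is Skovgaard (1985). It treats regular multiparameter i.i.d. models and supports the observed information after conditioning on a normalized second derivative of the log-likelihood. That statistic is in general neither exactly ancillary nor a complement.

Basu (1964) stressed that ancillaries are not unique. Cox (1971) proposed choosing the one that makes the conditional information most variable. Hallin, Werker and Zhou (2026) approach nonuniqueness through limit experiments.

Comparisons without ancillaries include Lindsay and Li (1997), for the realized squared error, and Jiang (2021), for interval estimation. We know of no earlier description of the conditional covariances that exact ancillaries can produce.

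## 1.3 New approach

We consider all exact ancillaries at once. Let $Z$ be the Gaussian limit of the standardized score, and $Y$ that of the standardized difference between observed and expected information. Let $D$ be a limit of the standardized deviation of the conditional covariance from $F(\theta)^{-1}$.

Under the regularity and algebraic conditions of Section 2.2, and outside a closed null set of parameters, the possible joint laws of $(Z,Y,D)$ are exactly those satisfying

$$
D\text{ is independent of }Z,\qquad E\big(Y-YZZ^T-ZZ^TY\mid D\big)=D. \tag{1.1}
$$

Every such law is attained by exact ancillary complements. The solution $D=-Y$ is the case of Efron and Hinkley, and $D=0$ is the case of Cao. Each of these two is attained by a single sequence of statistics at all nonexceptional parameter values. Maximizing the error over (1.1) then gives a minimax comparison of the two matrices.

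The construction has three stages.

1. We find bounded statistics that approximate the difference between observed and expected information and have mean exactly zero under every parameter. This stage combines Wijsman's idea with integration by parts as in score matching (Hyvärinen, 2005).
2. We turn them into randomized exact ancillaries. The device is a variant of the heat-equation hedging argument in Shafer and Vovk (2001).
3. We remove the randomization and encode the rest of the sample by rapid oscillations. This is convex integration in the style of De Lellis and Székelyhidi (2009).

The two dimension counts in Lemma 1 follow ideas in Zeilberger (1990) and Sontag (2002).

## 1.4 Background

**B1 (Fejér's lemma).** Let $u$ be smooth with $\nabla u\ne0$ on an open set. Let $P$ be bounded, measurable and 1-periodic, with mean zero. Then $\int P(Nu)g\,dx\to0$ as $N\to\infty$, uniformly over $g$ in a compact subset of $L^1$.

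**B2 (Hoeffding, 1948).** Let $g(X_1,\dots,X_k)$ be bounded with mean zero. Put $\pi g(x)=\sum_iE(g\mid X_i=x)$, and let $U_m$ be the corresponding U-statistic on $m$ observations. Then $\sqrt m\,U_m-m^{-1/2}\sum_{i\le m}\pi g(X_i)\to0$ in $L^2$.

**B3 (Hörmander, 1983, Theorem 8.6.1).** A weak solution of a homogeneous elliptic equation with analytic coefficients is analytic.

**B4 (generic smoothness).** Let $C$ be a rational map between Euclidean spaces. For $\theta$ outside a proper algebraic set, the range of $dC(\theta)$ is the common kernel of the differentials at $C(\theta)$ of the polynomials vanishing on the image of $C$.

# Chapter 2. Theoretical Analysis

Sections 2.1 and 2.2 give the notation and conditions. Section 2.3 contains seven lemmas, from which the theorems are deduced in Section 2.4.

## 2.1 Notation

The observations $X_1,\dots,X_n$ are i.i.d. with Lebesgue density $f(x;\theta)$. Here $x\in\mathcal X\subset\mathbb R^d$ and $\theta\in\Theta\subset\mathbb R^p$, and both sets are open and connected. The joint density is $f_\theta^n$.

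The estimator $\hat\theta_n$ is measurable and symmetric in the observations. Let $E_n$ be the event that $\hat\theta_n\in\Theta$ solves the likelihood equation and $\bar H_n(\hat\theta_n)$ is nonsingular.

A statistic is an *exact ancillary* if its law is the same for all $\theta\in\Theta$. A symmetric exact ancillary $a$ is a *complement* if, almost surely on $E_n$, the unordered sample is a measurable function of $(\hat\theta_n,a)$.

An *ancillary kernel* is a continuous map $K=(K_j)$ from the sample space to the strictly positive probability vectors on a finite set, whose mean $\nu=E_\theta K$ does not depend on $\theta$.

Fix $\theta$ and write $F=F(\theta)$. Let $\zeta=F^{-1/2}\nabla_\theta\log f$. Let $\upsilon$ be the residual of $-F^{-1/2}(\nabla^2_\theta\log f)F^{-1/2}$ after entrywise projection in $L^2(P_\theta)$ on $1,\zeta_1,\dots,\zeta_p$. Define

$$
Z_n=n^{-1/2}\sum_i\zeta(X_i),\qquad Y_n=n^{-1/2}\sum_i\upsilon(X_i),\qquad \Gamma(z,y)=y-yzz^T-zz^Ty,
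$$

and put $\Gamma_n=\Gamma(Z_n,Y_n)$. These variables are evaluated at the parameter under which expectations are taken, unless stated otherwise.

We identify symmetric matrices with $\mathbb R^q$, where $q=p(p+1)/2$. Then $(Z_n,Y_n)$ converges in law to an independent pair $Z\sim N(0,I)$, $Y\sim N(0,\Sigma_\theta)$. A joint law of $(Z,Y,D)$ with this marginal is *feasible at $\theta$* if (1.1) holds.

For a matrix $M$, let $\mathcal S(M)=\sqrt n\,(F^{1/2}MF^{1/2}-I)$. For an exact ancillary $a_n$ and a weight $w$, put

$$
D_n=\mathcal S\big(n\operatorname{cov}_\theta(\hat\theta_n\mid a_n)\big),\qquad T_n(w)=w\bar H_n(\hat\theta_n)^{-1}+(1-w)F(\hat\theta_n)^{-1}.
$$

## 2.2 Conditions

**A1.** The density is positive and real-analytic on $\mathcal X\times\Theta$, and $F(\theta)$ is positive definite. For each compact $\mathcal K\subset\Theta$, every moment of
$$\sup_{\theta'\in\mathcal K}\ \max_{1\le|\alpha|\le4}|\partial_\theta^\alpha\log f(X;\theta')|$$
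is bounded uniformly under $P_\theta$, $\theta\in\mathcal K$.

**A2.** For all $\delta,k>0$, the probability that $\hat\theta_n$ is not a root of the likelihood equation within distance $\delta$ of $\theta$ is $O(n^{-k})$, uniformly on compact sets. Each moment of $\hat\theta_n$ grows at most polynomially in $n$.

**A3.** After an analytic change of parameter, one of the following holds.

- **(a) Rational scores.** We have $\nabla_x\log f=A(x,\theta)/B(x,\theta)$. Here $A$ and $B$ are polynomials in $\theta$ with coefficients analytic in $x$, and $B$ has no zeros on $\mathcal X\times\Theta$.
- **(b) Mixtures of Gaussian type.** We have $f=\sum_{j=1}^J\lambda_jf_j(x;\beta)$ with positive weights summing to one, and $\theta=(\lambda_1,\dots,\lambda_{J-1},\beta)$. The densities $f_j(\cdot;\beta)$ are distinct. Each $\nabla_x\log f_j$ is polynomial in $x$, with coefficients rational in $\beta$ whose denominators do not vanish on $\Theta$.

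**A4.** The model is not a $p$-dimensional exponential family.

Conditions A1 and A2 are ordinary likelihood conditions. Suppose that $\Theta$ is bounded, and that A1 and identifiability hold on a neighborhood of its closure. Then the maximizer of the likelihood over the closure satisfies A2, by a finite covering and moment bounds for sample means.

Condition A3 places no algebraic restriction on normalizing constants. Condition A4 excludes only the case in which $\hat\theta_n$ already determines a sufficient statistic on $E_n$ and the two information matrices coincide there.

We use three routine consequences of A1 and A2.

- The map $\theta\mapsto f_\theta^n$ is three times differentiable in $L^1$.
- If $\varphi_\theta$ is pointwise continuous in $\theta$ with locally bounded second moments, then $\theta\mapsto\varphi_\theta f_\theta^n$ is continuous in $L^1$.
- Taylor expansion gives, as in Lemmas 2 and 3 of Cao (2013),
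$$
\mathcal S(T_n(w))=G(Z_n)-wY_n+o_p(1). \tag{2.1}
$$
Here $G$ is a linear map representing the error of replacing $F(\theta)^{-1}$ by $F(\hat\theta_n)^{-1}$.

## 2.3 Preliminary results

Lemmas 1–3 turn an ancillary kernel into a complement. Lemmas 4–6 construct the kernels, and Lemma 7 computes the conditional covariance.

**Lemma 1**

Assume A1, A3 and A4, and let $n\ge3p+2$. There are a linear differential operator $L$ on $\mathcal X^n$, a vector $c\in\mathbb R^p$ and a measurable real function $u$ with the following properties.

(i) $L$ has analytic coefficients and order $r\ge1$, and $Lf_\theta^n=0$ for all $\theta$.

(ii) $u=c^T\hat\theta_n$ on $E_n$.

(iii) Let $\sigma$ be the principal symbol of $L$. There are countably many smooth functions $u_k$ on open sets $O_k$ with $\sigma(x,\nabla u_k(x))\neq0$ on $O_k$. Almost every $x$ lies in some $O_k$ with $u(x)=u_k(x)$.

*Proof*: *Step 1: the operator.* Use the parameter in A3 and write $f=\sum_j\lambda_jf_j$, with $J=1$ in case (a). Let $B$ be a common denominator of the $\nabla_x\log f_j$. By induction, the $k$th derivative of $f_j$ in one coordinate of $x$ is $f_jB^{-k}$ times a polynomial in $\theta$. This polynomial has degree $O(k)$ and coefficients analytic in $x$.

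Put $x'=(x_1,\dots,x_{p+1})$ and choose one coordinate $l_i$ of each of these observations. We seek an operator in the chosen coordinates,
$$L=\sum_{\alpha\in\{0,\dots,R\}^{p+1}}c_\alpha(x')\partial^\alpha,$$
that annihilates every product $\prod_{i\le p+1}f_{j_i}(x_i)$.

Divide by the product and multiply by $\prod_iB(x_i,\theta)^R$. Each requirement then says that a polynomial in $\theta$ of degree $O(R)$ vanishes. This gives $O(R^p)$ homogeneous linear equations in $(R+1)^{p+1}$ unknowns, over the integral domain of analytic functions on $\mathcal X^{p+1}$. For large $R$ there is a nonzero solution. Its order is positive because $f>0$.

*Step 2: the choice of coordinates.* Return to the original parameter and put $S(x,l;\theta)=\partial_{x_l}\nabla_\theta\log f(x;\theta)$. For each $\theta$, these vectors span $\mathbb R^p$ as $(x,l)$ varies. Otherwise some nontrivial combination of the scores would be constant, and hence zero, contrary to A1.

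Fix $\theta_0$. Choose $l_1,\dots,l_p$ so that the vectors $S_i(\theta)=S(x_i,l_i;\theta)$, $i\le p$, form a basis at $\theta_0$ for a nonempty open set of $(x_1,\dots,x_p)$. We claim that, for some choice of $l_{p+1}$, the analytic function
$$\Psi(x',\theta,b)=\sigma\big(x',(b^TS(x_i,l_i;\theta))_{i\le p+1}\big),\qquad b\in\mathbb R^p,$$
is not identically zero.

Suppose not. Fix $(x_1,\dots,x_p)$ in that open set so that, for each $l=l_{p+1}$, the polynomial $\sigma(x',\cdot)$ is nonzero for almost every $x=x_{p+1}$. Near $\theta_0$, write $S(x,l;\theta)=\sum_{i\le p}\gamma_i(\theta)S_i(\theta)$. Then $\sigma(x',\cdot)$ vanishes on the hyperplane $\xi_{p+1}=\sum_i\gamma_i(\theta)\xi_i$. A nonzero polynomial vanishes on only finitely many hyperplanes, so $\gamma$ is constant near $\theta_0$.

Its value is $\partial_{x_l}T(x)$, where $T(x)=[S_1(\theta_0)\cdots S_p(\theta_0)]^{-1}\nabla_\theta\log f(x;\theta_0)$. Put $\eta_i(\theta)=\partial_{x_{l_i}}\log f(x_i;\theta)$, so that $\nabla\eta_i=S_i$. By continuity in $x$ and analytic continuation in $\theta$,
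$$\nabla_x\nabla_\theta\big[\log f(x;\theta)-\eta(\theta)^TT(x)\big]\equiv0 .$$
This contradicts A4. We fix $l_{p+1}$ as in the claim, so that $\{\Psi=0\}$ is a null set.

*Step 3: the remaining observations.* We show that, for almost every $(x_{p+2},\dots,x_{3p+2})$, the vectors $S(x_i,l;\theta)$ from these $2p+1$ observations span $\mathbb R^p$ at every $\theta$.

If they fail to span, there are $\theta$ and $b\ne0$ such that $Q(x;\theta,b)=\sum_l(b^TS(x,l;\theta))^2$ vanishes at all these observations. The function $Q(\cdot;\theta,b)$ is analytic and not identically zero. So at each zero, some derivative $\partial_x^\alpha Q$ vanishes and has nonzero $x$-gradient.

The bad tuples $(x_{p+2},\dots,x_{3p+2},\theta,b)$ therefore lie in countably many manifolds of dimension $(2p+1)d+2p-(2p+1)$. Their projection to $\mathcal X^{2p+1}$ is null.

*Step 4: the function $u$.* By the implicit function theorem, the nondegenerate roots lie on countably many analytic branches $\theta^{(k)}(x)$. On each branch,
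$$\partial\theta^{(k)}/\partial x_{i,l}=(n\bar H_n)^{-1}S(x_i,l;\theta^{(k)}).$$
By Step 3, the map $(x,c)\mapsto(x',\theta^{(k)}(x),(n\bar H_n)^{-1}c)$ is a submersion almost everywhere. The preimage of $\{\Psi=0\}$ is thus null.

By Fubini's theorem, there is one $c$ such that $\sigma(x,\nabla(c^T\theta^{(k)}))\ne0$ almost everywhere on every branch. Put $u=c^T\hat\theta_n$ on $E_n$. Off $E_n$, put $u=\omega^Tx$, where $\omega$ is chosen so that $\sigma(\cdot,\omega)\not\equiv0$. Restricting each of these smooth functions to the open set where the symbol is nonzero gives (iii). □

For the next two lemmas, order the observations by their first coordinates. The ordered sample has density $n!f_\theta^n$ on an open set $\Omega$. Let $\mu$ be its law at one fixed parameter value.

**Lemma 2**

Under the assumptions of Lemma 1, let $K$ be an ancillary kernel on $\Omega$ with index set $\mathcal J$ and mean $\nu$. Let $0<\delta<1/2$, and let $\mathcal G\subset L^1(\Omega)$ be compact.

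There are integers $M,N$, points $x^{(m)}$ for $m\in\mathbb Z_M$, an ancillary kernel $K'$ indexed by $\mathcal J\times\mathbb Z_M$ with mean $\nu_j/M$, and a measurable map $\alpha=(j,l):\Omega\to\mathcal J\times\mathbb Z_M$ such that:

(i) $\sum_{j,l}\big|\int(K'_{jl}-K_j/M)\,g\,dx\big|\le\delta$ for all $g\in\mathcal G$.

(ii) Outside a set of $\mu$-measure at most $5\delta$, we have $K'_{\alpha(x)}(x)\ge1-2\delta$ and $|x-x^{(m)}|\le\delta$, where $m\equiv l(x)-\lfloor MNu(x)\rfloor\pmod M$.

*Proof*: By the Lebesgue density and Vitali covering theorems, there are finitely many disjoint closed cubes $Q_m\subset\Omega$, $m\in\mathbb Z_M$, with centers $x^{(m)}$ and diameters at most $\delta$, such that:

- each $Q_m$ lies in the domain of one of the functions in Lemma 1(iii), which we call $u_m$;
- the sets $Q_m\cap\{u=u_m\}$ have total measure at least $1-2\delta$;
- $K_j\ge(1-\delta)K_j(x^{(m)})$ on $Q_m$ for all $j$.

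Choose smooth cutoffs $0\le\chi_m\le1$ supported in the interiors of the cubes, with $\sum_m\mu(Q_m\cap\{\chi_m\ne1\})\le\delta$.

Let $P$ be smooth and 1-periodic with mean zero, and let $P^{[r]}$ be its $r$-fold periodic primitive with mean zero. Define
$$
g_m[P]=L^*\left[\frac{(-1)^r\chi_m\,P^{[r]}(Nu_m)}{N^r\,\sigma(x,\nabla u_m)}\right]=\chi_mP(Nu_m)+O(1/N). \tag{2.2}
$$
This function is smooth, supported in $Q_m$ and linear in $P$. It has mean zero under every $\theta$, because $Lf_\theta^n=0$.

For each $m$, divide $[0,1)$ into intervals of lengths $K_j(x^{(m)})$. For real $\tau$, let $j_m(\tau)$ index the interval containing the fractional part of $M\tau$. Let $l_m(\tau)=m+\lfloor M\tau\rfloor\bmod M$. The indicator of $\{(j_m,l_m)=(j,l)\}$ is 1-periodic with mean $K_j(x^{(m)})/M$.

Mollify these indicators to obtain a smooth probability vector $(P^m_{jl}(\tau))$ with the same means. We may arrange that it equals the vector of indicators outside a fraction $\delta$ of each period. Set
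$$K'_{jl}=\frac{K_j}{M}+(1-2\delta)\sum_m g_m\Big[P^m_{jl}-\frac{K_j(x^{(m)})}{M}\Big].$$
The entries are continuous, sum to one and have means $\nu_j/M$. On $Q_m$,
$$K'_{jl}\ge\delta K_j(x^{(m)})/M+(1-2\delta)\chi_mP^m_{jl}(Nu_m)-O(1/N).$$
Hence $K'$ is an ancillary kernel for large $N$. Statement (i) follows from (2.2) and B1.

Put $\alpha=(j_m,l_m)(Nu)$ on $Q_m$, and define it arbitrarily elsewhere. The conclusions of (ii) hold wherever $u=u_m$, $\chi_m=1$ and the mollification has no effect. By B1, this set has measure at least $1-5\delta$ for large $N$. □

**Lemma 3**

Under the assumptions of Lemma 1, let $K$ be an ancillary kernel with mean $\nu$, and let $\varepsilon>0$. Consider a family of pairs $(\theta,\varphi)$, with $\varphi$ symmetric, for which the functions $\varphi f_\theta^n$ are relatively compact in $L^1$.

There is a complement $a=(a^0,a^1,\dots)$, with $a^0$ distributed as $\nu$, such that every pair in the family satisfies
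$$
E_\theta\big|E_\theta(\varphi\mid a)-\bar\varphi(a^0)\big|\le\varepsilon,\qquad\text{where }\bar\varphi(j)=E_\theta(\varphi K_j)/\nu_j. \tag{2.3}
$$

*Proof*: Averaging $K$ over permutations changes neither $\nu$ nor $\bar\varphi$, so we work on $\Omega$. Assume $\varepsilon<1$. Starting from $K^{(0)}=K$, apply Lemma 2 repeatedly with $\delta_k=2^{-k}\varepsilon$. This gives kernels $K^{(k)}$ and maps $\alpha_k$ with index sets $\mathcal J_k=\mathcal J\times\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_k}$.

At every stage, include the functions $n!\varphi f_\theta^n$ in $\mathcal G$. At stage $k+1$, also include $|\mathcal J_k|\,1\{\alpha_k=\alpha\}\,d\mu/dx$ for each $\alpha\in\mathcal J_k$. Lemma 2 gives
$$\int K^{(k+1)}_{\alpha_{k+1}(x)}(x)\,d\mu\ge1-7\delta_{k+1},\qquad\int\sum_lK^{(k+1)}_{\alpha_k(x),l}(x)\,d\mu\ge1-7\delta_k-\delta_{k+1}.$$
Where $\alpha_{k+1}$ does not extend $\alpha_k$, the two integrands sum to at most one. That set therefore has measure at most $15\delta_k$.

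By the Borel–Cantelli lemma, for almost every $x$ there is a sequence $a(x)$ whose initial segment $(a^0,\dots,a^k)$ equals $\alpha_k(x)$ for all large $k$.

Fix $s$. The marginal of $K^{(k)}$ on $\mathcal J_s$ converges boundedly in measure to the vector of indicators of $(a^0,\dots,a^s)$. So, under every $\theta$, the digit $a^0$ has law $\nu$ and the later digits are uniform, all independently. Thus $a$ is an exact ancillary.

Summing Lemma 2(i) over the stages gives
$$\sum_{\alpha\in\mathcal J_k}\Big|E_\theta\big(\varphi K^{(k)}_\alpha\big)-\frac{E_\theta(\varphi K_{\alpha^0})}{M_1\cdots M_k}\Big|\le\varepsilon .$$
Passing to the marginal on $\mathcal J_s$ can only decrease this sum. Letting $k\to\infty$ gives (2.3) with $(a^0,\dots,a^s)$ in place of $a$. Martingale convergence then gives (2.3).

Finally, by Lemma 2(ii) and the Borel–Cantelli lemma, almost every $x$ is the limit of the stage-$k$ centers indexed by $a^k-\lfloor M_kN_ku\rfloor$. So $x$ is a measurable function of $(u,a)$, and $u=c^T\hat\theta_n$ on $E_n$. □

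**Lemma 4**

Assume A1 and A3, and use the parameter in A3. There is a finite-dimensional space $\mathcal L$ of linear differential operators on $\mathcal X$, with analytic coefficients, such that the spaces $\mathcal N(\theta)=\{L\in\mathcal L:Lf(\cdot;\theta)=0\}$ have the following properties.

(i) $\mathcal N(\theta)$ is the kernel of a matrix with entries rational in $\theta$.

(ii) For $\theta$ outside a proper algebraic set, every locally integrable function weakly annihilated by $\mathcal N(\theta)$ lies in the span of $f$ and its first $\theta$-derivatives.

*Proof*: In case (a), let $\mathcal L$ be spanned by the coefficients of the operators $B\partial_l-A_l$, viewed as polynomials in $\theta$. For $L\in\mathcal L$, the function $B\,Lf/f$ is polynomial in $\theta$, with coefficients in a fixed finite-dimensional space of functions. This proves (i). A common solution $v$ satisfies $\nabla_x(v/f)=0$, which proves (ii).

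In case (b), let $\mathcal L$ consist of all operators with polynomial coefficients whose order and degree are at most a sufficiently large constant. The $f_j$ are exponentials of polynomials with nonconstant differences, so they are linearly independent over the polynomials. Thus $Lf=0$ exactly when every $Lf_j/f_j$ vanishes, and (i) follows.

For (ii), consider the vectors $h_\alpha=(\partial^\alpha f_j/f_j)_{j\le J}$, whose entries belong to the Noetherian ring $\mathbb R(\beta)[x]$. For a large $k$ and each $l$, the vector $h_{ke_l}$ is a combination of the $h_{ie_l}$ with $i<k$. This gives operators
$$P_l=\partial_l^k+\sum_{i<k}c_{il}(x;\beta)\partial_l^i$$
that annihilate all the $f_j$. The operator $\sum_lP_l^2$ is elliptic. By B3, any common solution $v$ is analytic, provided that $\beta$ avoids the poles of the coefficients.

Choose $\alpha_1=0,\alpha_2,\dots,\alpha_J$ with $\det(h_{\alpha_i})\not\equiv0$. Exclude those $\beta$ for which this determinant vanishes identically in $x$. On a ball where it is nonzero, define functions $c_j(x)$ by
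$$\partial^{\alpha_i}v=\sum_jc_j\,\partial^{\alpha_i}f_j,\qquad i\le J.$$
Take the determinant with rows $(h_\alpha,\partial^\alpha v)$, for $\alpha\in\{\alpha_1,\dots,\alpha_J,\alpha_i+e_l\}$. It is an operator in $\mathcal N(\theta)$ applied to $v$, so it vanishes. Hence the displayed identity also holds with $\alpha_i+e_l$ in place of $\alpha_i$.

Differentiating that identity now shows that the $c_j$ are constant. By analyticity, $v=\sum_jc_jf_j$ on $\mathcal X$. The $f_j$ are spanned by $f$ and its derivatives in the weights. □

**Lemma 5**

Assume A1 and A3. There is an open set $\Theta_0\subset\Theta$, with null complement, that has the following property. For each $\theta_0\in\Theta_0$ and $\varepsilon>0$, there are $m$ and a bounded continuous $g:\mathcal X^m\to\mathbb R^q$ such that
$$E_\theta\,g=0\ \text{ for all }\theta\in\Theta,\qquad E_\theta|g-Y_m|^2<\varepsilon^2\ \text{ for all }\theta\text{ near }\theta_0 .$$

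*Proof*: Call a bounded continuous function of finitely many observations *null* if its mean is zero for every $\theta$. The projections $\pi g$ at $\theta_0$ of null functions form a linear space.

We show that any mean-zero $h\in L^2(P_{\theta_0})$ orthogonal to this space is a combination of the scores. Each entry of $\upsilon$ then lies in the closure of the space. The lemma follows from B2 and continuity in $\theta$. The claim does not depend on the parametrization, so we use the one in A3.

Put $v=hf(\cdot;\theta_0)$. Given $\psi_1,\dots,\psi_k\in C_c^\infty(\mathcal X)$, write $y(\theta)=(E_\theta\psi_i)_i$ and $\dot y=(\int\psi_iv)_i$. Let $R$ be a rational function, regular at $y(\theta_0)$, with $R(y(\theta))=0$ near $\theta_0$. Then
$$
dR[\dot y]=0. \tag{2.4}
$$
Indeed, $y$ is analytic, so the numerator $R_1$ vanishes at $y(\theta)$ for all $\theta\in\Theta$. Replace each monomial of $R_1$ by the corresponding product of $\psi_i$'s at distinct observations. The result is a null function with projection $\sum_i\partial_iR_1\,(\psi_i-y_i)$. Its orthogonality to $h$ gives (2.4).

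By Lemma 4(i), there are a basis $L_1,\dots,L_t$ of $\mathcal L$, an integer $s$ and a rational matrix $C(\theta)$ with the following property. Outside a proper algebraic set, $\mathcal N(\theta)$ has the basis
$$L_k+\sum_{i>s}C_{ik}(\theta)L_i,\qquad k\le s.$$
Define $\Theta_0$ by removing this set, the exceptional set of Lemma 4(ii), and that of B4 for $C$.

The functions $L_if(\cdot;\theta_0)$, $i>s$, are linearly independent. Choose $\phi_j\in C_c^\infty(\mathcal X)$, $j>s$, so that $(\int\phi_jL_if)_{i,j>s}$ is invertible at $\theta_0$. Integration by parts gives
$$E_\theta L_k^*\phi_j+\sum_{i>s}C_{ik}(\theta)\,E_\theta L_i^*\phi_j=0 .$$
Solving these equations near $\theta_0$ expresses $C(\theta)$ as $\hat C(y(\theta))$. Here $y$ lists the expectations $E_\theta L_i^*\phi_j$, and $\hat C$ is rational.

Apply (2.4) to $Q\circ\hat C$, for each polynomial $Q$ vanishing on the image of $C$. By B4, $d\hat C[\dot y]=dC(\theta_0)[b]$ for some $b\in\mathbb R^p$. Replace $v$ by $v-b^T\nabla_\theta f(\cdot;\theta_0)$. Property (2.4) still holds, by differentiating $R(y(\theta))=0$, and now $d\hat C[\dot y]=0$.

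For any $\phi\in C_c^\infty(\mathcal X)$, enlarge $y$ by the expectations of the $L_i^*\phi$. Apply (2.4) to
$$R=E\,L_k^*\phi+\sum_{i>s}\hat C_{ik}(y)\,E\,L_i^*\phi .$$
Since $d\hat C[\dot y]=0$, we obtain $\int v\,\big(L_k+\sum_{i>s}C_{ik}(\theta_0)L_i\big)^*\phi=0$. So $\mathcal N(\theta_0)$ annihilates $v$ weakly, and Lemma 4(ii) proves the claim. □

**Lemma 6**

Assume A1 and A3, and let $\theta_0\in\Theta_0$. Let $\Phi(z,y)$ be a probability vector with bounded derivatives of all orders and entries at least $\kappa>0$. Suppose that $\Phi$ does not depend on $z$ outside a bounded set of $z$. Suppose also that $E\,\Phi(z,Y)=\nu$ for every $z$, where $Y\sim N(0,\Sigma_{\theta_0})$.

For each $\varepsilon>0$ there are ancillary kernels $K_n$ with mean $\nu$, defined for all large $n$, such that
$$\limsup_n E_{\theta_0}|K_n-\Phi(Z_n,Y_n)|\le\varepsilon .$$
If $\Phi$ does not depend on $z$ at all, the kernels can be chosen so that this bound holds uniformly over a neighborhood of $\theta_0$.

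*Proof*: Put $h(t,z,y)=E\,\Phi(z,y+\sqrt{1-t}\,Y)$. Its entries are at least $\kappa$, and
$$h(0,z,0)=\nu,\qquad h(1,\cdot,\cdot)=\Phi,\qquad\partial_th+\tfrac12\operatorname{tr}(\Sigma_{\theta_0}\nabla_y^2h)=0 .$$
Take $g$ from Lemma 5 with accuracy $\varepsilon'<1$. Near $\theta_0$, we have $|\operatorname{cov}_\theta g-\Sigma_{\theta_0}|\le C\varepsilon'$. Constants written $C$ do not depend on $g$.

Form $B=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. Let $g_b$ be the value of $g$ on block $b$, and put $S_b=B^{-1/2}\sum_{i\le b}g_i$. Evaluate $Z_n$ at $\theta_0$ throughout this proof, and let $z_b$ be the contribution of block $b$ to it.

Let $0\le\chi\le1$ be continuous, zero below $\kappa/4$ and one above $\kappa/2$. Starting from $V_0(z)=\nu$, define
$$V_b(z)=V_{b-1}(z)+\chi\Big(\inf_{j,z'}V_{b-1,j}(z')\Big)\,\nabla_yh\Big(\frac{b-1}B,\,z-z_b,\,S_{b-1}\Big)\frac{g_b}{\sqrt B},$$
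and set $K_n=V_B(Z_n)$.

The vector $K_n$ is continuous in the sample, and its entries sum to one. The increments are uniformly $O(B^{-1/2})$, so the factor $\chi$ keeps all entries positive for large $n$.

At $z=Z_n$, the coefficient of $g_b$ does not involve block $b$. Indeed, $Z_n-z_b$ omits that block, and the other arguments use only earlier blocks. Hence $E_\theta K_n=\nu$ for every $\theta$, and $K_n$ is an ancillary kernel.

Let $V^\circ$ be the same process with $\chi$ replaced by one. Taylor's theorem and the heat equation give
$$V_b^\circ(z)-h(b/B,z,S_b)=-\sum_{i\le b}\left\{\frac{\operatorname{tr}\big[(g_ig_i^T-\Sigma_{\theta_0})\nabla_y^2h\big]}{2B}+\frac{\nabla_z\nabla_yh\,[z_i,g_i]}{\sqrt B}\right\}+\text{remainder}.$$
The derivatives are evaluated at $((i-1)/B,z,S_{i-1})$. The remainder is $O\big(B^{-1/2}(1+\sum_i|z_i|^2)\big)$, uniformly in $b$ and $z$.

Replacing $\Sigma_{\theta_0}$ by $\operatorname{cov}g$ changes the sum by at most $C\varepsilon'$. Differentiating $E_\theta g=0$ shows that $E_{\theta_0}(z_ig_i^T)=0$. So, under $\theta_0$, the modified sum is a martingale in $b$ with $L^2$ norm $O(B^{-1/2})$.

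As a function of $z$, this martingale is constant outside a fixed bounded set. Its Lipschitz constant is $O(1+B^{-1/2}\sum_i|z_i|)$, which is bounded in $L^1$. Doob's inequality on a finite net of values of $z$ therefore gives
$$\limsup_nE_{\theta_0}\sup_{b,z}\big|V_b^\circ(z)-h(b/B,z,S_b)\big|\le C\varepsilon'.$$

When this supremum is at most $\kappa/2$, the processes $V$ and $V^\circ$ coincide. By Markov's inequality, $\limsup_nE_{\theta_0}|K_n-\Phi(Z_n,S_B)|\le C\varepsilon'$. Independence of the blocks gives $\limsup_nE_{\theta_0}|S_B-Y_n|^2\le\varepsilon'^2$. Taking $\varepsilon'$ small proves the first assertion.

If $\Phi$ does not depend on $z$, the terms containing $z_i$ are absent. The remaining estimates are uniform for $\theta$ near $\theta_0$. □

**Lemma 7**

Assume A1 and A2, and fix $\theta$. Every exact ancillary $a_n$ satisfies
$$
E(Z_nZ_n^T\mid a_n)=I+n^{-1/2}E(Y_n\mid a_n). \tag{2.5}
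$$
Moreover, uniformly over all exact ancillaries,
$$
\big\|D_n-E(\Gamma_n\mid a_n)\big\|_{L^2}=O(n^{-1/2}). \tag{2.6}
$$

*Proof*: A linear change of parameter makes $F=I$. Here $O(\cdot)$ denotes a bound in every $L^k$. By definition, $\bar H_n(\theta)=I+n^{-1/2}(Y_n+\Lambda Z_n)$ for a fixed linear map $\Lambda$.

Put $\Delta=\sqrt n(\hat\theta_n-\theta)$. Outside an event of probability $O(n^{-k})$ for every $k$, the estimator is a root in a small ball on which $\bar H_n\succeq I/2$. There $|\Delta|\le2|Z_n|$. Expanding the likelihood equation, and using the moment bound in A2 on the exceptional event, gives
$$\Delta=Z_n+n^{-1/2}\{-Y_nZ_n+Q_2(Z_n)\}+O(n^{-1}),$$
$$\Delta\Delta^T=Z_nZ_n^T+n^{-1/2}\{-Y_nZ_nZ_n^T-Z_nZ_n^TY_n+Q_3(Z_n)\}+O(n^{-1}).$$
Here $Q_2$ and $Q_3$ are fixed homogeneous polynomial maps of degrees two and three.

Events determined by $a_n$ have constant probability. Differentiation gives $E(\partial_\theta^\alpha f_\theta^n/f_\theta^n\mid a_n)=0$ for $1\le|\alpha|\le3$. Order one gives $E(Z_n\mid a_n)=0$. Order two gives $E(Z_nZ_n^T-\bar H_n(\theta)\mid a_n)=0$, which is (2.5). At order three,
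$$n^{-3/2}\,\partial_r\partial_s\partial_tf_\theta^n/f_\theta^n=Z_{n,r}Z_{n,s}Z_{n,t}-\delta_{rs}Z_{n,t}-\delta_{rt}Z_{n,s}-\delta_{st}Z_{n,r}+O(n^{-1/2}).$$
Thus $E(Q_3(Z_n)\mid a_n)=O(n^{-1/2})$. Also $E(\Delta\mid a_n)=O(n^{-1/2})$. Consequently,
$$\operatorname{cov}(\Delta\mid a_n)=I+n^{-1/2}E(\Gamma_n\mid a_n)+O(n^{-1}).$$
The bounds are uniform in $a_n$ because conditional expectation contracts every $L^k$. □

## 2.4 Main results

We begin with existence at a fixed sample size. In the later theorems, $\Theta_0$ is the open set of full measure from Lemma 5.

**Theorem 1**

Under A1, A3 and A4, the estimator $\hat\theta_n$ has an exact ancillary complement for every $n\ge3p+2$.

*Remark*: If $E_n$ has probability one, then $(\hat\theta_n,a)$ is sufficient. Otherwise the pair becomes sufficient after $\hat\theta_n$ is redefined off $E_n$. It is enough to use there a Borel injection of $u$ into a bounded null subset of $\Theta$, since $\hat\theta_n$ is absolutely continuous on $E_n$ by the proof of Lemma 1. Under A1 and A2, the probability of $E_n^c$ is smaller than every power of $1/n$.

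*Proof*: Apply Lemma 3 to the kernel with a single entry. □

The next theorem describes all conditional covariances.

**Theorem 2**

(a) Assume A1 and A2, and let $\theta\in\Theta$. For any sequence of exact ancillaries, $(Z_n,Y_n,D_n)$ is tight and every subsequential limit is feasible at $\theta$.

(b) Assume A1–A4, and let $\theta\in\Theta_0$. Every law feasible at $\theta$ is the limit of $(Z_n,Y_n,D_n)$ for some sequence of exact ancillary complements.

*Remark*: The sequence in (b) is chosen for the given $\theta$, but it is exactly ancillary over all of $\Theta$.

*Proof*: (a) The variables $\Gamma_n$ are bounded in every $L^k$. By (2.6), the sequence is tight and $D_n$ is uniformly integrable. For bounded continuous $\varphi$, (2.6) also gives $E[(\Gamma_n-D_n)\varphi(D_n)]\to0$. So every limit satisfies $E(\Gamma(Z,Y)\mid D)=D$.

Keep $D_n$ evaluated at $\theta$. As a function of $a_n$, it has the same law under $\theta+n^{-1/2}F^{-1/2}t$ as under $\theta$. The corresponding likelihood ratio is $\exp(t^TZ_n-|t|^2/2+o_p(1))$. It is uniformly integrable because its limit has mean one. Therefore
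$$E\big[\varphi(D)e^{t^TZ-|t|^2/2}\big]=E\varphi(D)\qquad\text{for all }t\in\mathbb R^p.$$
Uniqueness of Laplace transforms shows that $D$ is independent of $Z$.

(b) Let $A$ be a finite-valued function of $D$, with probabilities $\nu_j>0$. Put $\Phi_j(z,y)=P(A=j\mid Z=z,Y=y)$. Since $A$ is independent of $Z$, we have $E\,\Phi(z,Y)=\nu$ for almost every $z$.

Let $(Z',Y')$ be an independent copy of $(Z,Y)$, and let $\Pi$ project onto the range of $\Sigma_\theta$. For $0<\rho<1$, define
$$\Phi^\rho(z,y)=E\,\Phi\big(\rho z+\sqrt{1-\rho^2}\,Z',\ \rho\Pi y+\sqrt{1-\rho^2}\,Y'\big).$$
If $0\le\chi\le1$ is smooth with compact support, then $\nu+\rho\chi(z)(\Phi^\rho-\nu)$ satisfies the hypotheses of Lemma 6. These functions converge to $\Phi$ in $L^1$ as $\rho\uparrow1$ and $\chi\uparrow1$.

Lemma 6 and a diagonal argument now give ancillary kernels $K_n$ with mean $\nu$ such that
$$E_\theta[\varphi(Z_n,Y_n)K_{n,j}]\to E[\varphi(Z,Y)1\{A=j\}]$$
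for all bounded Lipschitz $\varphi$. By uniform integrability, this also holds for $\varphi=\Gamma$.

Apply Lemma 3 with $\varepsilon=1/n$. As test functions, use the entries of $\Gamma_n$ and all $\varphi(Z_n,Y_n)$ with bounded Lipschitz norm at most one. The latter give a relatively compact family by the Arzelà–Ascoli theorem.

For the resulting complements, $(Z_n,Y_n,a_n^0)$ converges in law to $(Z,Y,A)$. By (2.3) and (2.6), $(Z_n,Y_n,D_n)$ converges to $(Z,Y,E(\Gamma\mid A))$. Feasibility gives $E(\Gamma\mid A)=E(D\mid A)$, which tends to $D$ in $L^1$ along increasingly fine choices of $A$. A second diagonal argument completes the proof. □

The two classical answers can each be obtained from a sequence that does not depend on the true parameter.

**Theorem 3**

Under A1–A4, there are two sequences of exact ancillary complements, $a_n^H$ and $a_n^F$, with the following properties.

(a) For every $\theta\in\Theta_0$,
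$$n\operatorname{cov}_\theta(\hat\theta_n\mid a_n^H)-F(\theta)^{-1}=\bar H_n(\hat\theta_n)^{-1}-F(\hat\theta_n)^{-1}+o_p(n^{-1/2}).$$

(b) For every $\theta\in\Theta$,
$$n\operatorname{cov}_\theta(\hat\theta_n\mid a_n^F)-F(\theta)^{-1}=o_p(n^{-1/2}).$$

*Remark*: Suppose that $p=1$, that $F$ is constant and that $\operatorname{var}Y>0$ at $\theta\in\Theta_0$. The Efron–Hinkley ratio
$$\frac{n\operatorname{var}(\hat\theta_n\mid a_n)-\bar H_n(\hat\theta_n)^{-1}}{n\operatorname{var}(\hat\theta_n\mid a_n)-F(\hat\theta_n)^{-1}}$$
then tends to zero in probability for $a_n^H$. Its reciprocal tends to zero for $a_n^F$.

*Proof*: (a) We first construct complements for which
$$
E_\theta|Y_n-E_\theta(Y_n\mid a_n^H)|^2\to0\qquad\text{for every }\theta\in\Theta_0. \tag{2.7}
$$
Fix a compact $\mathcal K\subset\Theta_0$ and $0<\delta<1$. Let $W\sim N(0,I_q)$. Partition $\mathbb R^q$ into finitely many cells $C_j$ with $\nu_j=P(W\in C_j)>0$, and choose points $c_j$ such that $\sum_jE(|W-c_j|^2;\,W\in C_j)\le\delta^2$. Put
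$$A_\theta=(\Sigma_\theta+\delta^2I)^{1/2},\qquad\Phi_{\theta,j}(y)=(1-\delta^2)\,P\big(A_\theta^{-1}(y+\delta W)\in C_j\big)+\delta^2\nu_j .$$
For $Y\sim N(0,\Sigma_\theta)$ independent of $W$, the vector $A_\theta^{-1}(Y+\delta W)$ is standard normal. So $\Phi_\theta$ satisfies the hypotheses of Lemma 6 at $\theta$, with the same $\nu$ for all $\theta$. It is jointly continuous in $(\theta,y)$, and
$$
E\sum_j\Phi_{\theta,j}(Y)\,|Y-A_\theta c_j|^2\le C_{\mathcal K}\delta^2,\qquad\theta\in\mathcal K. \tag{2.8}
$$

Let $\varepsilon>0$. By Lemma 6 and continuity, $\mathcal K$ has a finite open cover $(U_i)$ with ancillary kernels $K_n^{(i)}$ of mean $\nu$ satisfying
$$\limsup_n\sup_{\theta\in U_i}E_\theta|K_n^{(i)}-\Phi_\theta(Y_n)|\le\varepsilon .$$

For a large fixed $m$, condition A2 gives a rule based on $\hat\theta_m$ that selects some $U_i$ containing $\theta$ with probability at least $1-\varepsilon$, uniformly on $\mathcal K$. Approximate its vector of indicators by a continuous probability vector $(w_i)$, within $\varepsilon$ in $L^1(P_\theta)$. This can be done uniformly because $\{f_\theta^m:\theta\in\mathcal K\}$ is compact in $L^1$. Then
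$$K_n=\sum_iw_i(X_1,\dots,X_m)\,K^{(i)}_{n-m}(X_{m+1},\dots,X_n)$$
is an ancillary kernel with mean $\nu$. It satisfies $\limsup_n\sup_{\mathcal K}E_\theta|K_n-\Phi_\theta(Y_n)|=O(\varepsilon)$.

The central limit theorem and the moment bounds for $Y_n$ are uniform on $\mathcal K$. For sufficiently small $\varepsilon$, the Cauchy–Schwarz inequality and (2.8) give
$$\limsup_n\sup_{\theta\in\mathcal K}E_\theta\sum_jK_{n,j}|Y_n-A_\theta c_j|^2\le2C_{\mathcal K}\delta^2 .$$
Apply Lemma 3 with the test functions $|Y_n-A_\theta c_j|^2$, $\theta\in\mathcal K$. For all large $n$, we obtain a complement with $\sup_{\mathcal K}E_\theta|Y_n-A_\theta c_{a^0}|^2\le3C_{\mathcal K}\delta^2$. Exhaust $\Theta_0$ by compact sets, let $C_{\mathcal K}\delta^2\to0$ and diagonalize. This proves (2.7).

By (2.7), we may replace $Y_n$ in $E(\Gamma_n\mid a_n^H)$ by its conditional mean, with an error tending to zero in $L^1$. Equation (2.5) then gives $E(\Gamma_n\mid a_n^H)=-Y_n+o_p(1)$. Statement (a) follows from (2.6) and (2.1).

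(b) Apply Lemma 3 to the kernel with a single entry, with $\varepsilon=1/n$. Use the entries of $\Gamma_n$ as test functions, for $\theta$ in compact sets exhausting $\Theta$. Then $E(\Gamma_n\mid a_n^F)-E\Gamma_n\to0$ in $L^1$. Since $E\Gamma_n\to E\,\Gamma(Z,Y)=0$, equation (2.6) gives $D_n\to0$ in probability. □

Exact ancillarity and sufficiency therefore do not decide between the two matrices. We now compare their worst cases. For a unit vector $e$, define
$$R_e(w)=\sup E\big[e^T(G(Z)-wY-D)e\big]^2,$$
where the supremum is over the laws feasible at $\theta$.

By (2.1), this expectation is the second moment of the limiting standardized error of $T_n(w)$ for the conditional variance of the contrast $e^TF^{1/2}\hat\theta_n$. By Theorem 2, at $\theta\in\Theta_0$ the supremum is the worst case over exact ancillaries, and also over complements.

**Theorem 4**

Assume A1–A4, and let $\theta\in\Theta_0$. For every unit vector $e$ and every $w\ge0$,
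$$R_e(w)\ge R_e(0)+w^2\operatorname{var}(e^TYe).$$
Moreover, $R_e(0)=E[e^TG(Z)e]^2+[E\,s(Z)]^2$, where $s(z)$ is the standard deviation of $e^T\Gamma(z,Y)e$.

*Remark*: The expected information is thus the unique minimax choice among the weights $w\ge0$ whenever $\operatorname{var}(e^TYe)>0$. For $p=1$, $\gamma^2=\operatorname{var}Y$ is the squared curvature of Efron (1975), and
$$E\,s(Z)=\gamma\,E|1-2Z^2|\approx1.717\,\gamma .$$
So the conditional variance can fluctuate more than it does in the Efron–Hinkley case, where $D=-Y$ has standard deviation $\gamma$.

*Proof*: Rotate coordinates so that $e$ is the first basis vector. Both $Y$ and $D$ are uncorrelated with $G(Z)$, so the risk is $E\,G(Z)_{11}^2+E(D_{11}+wY_{11})^2$.

For a feasible law, condition on $Z$ and apply the Cauchy–Schwarz inequality. Since $D$ is independent of $Z$,
$$ED_{11}^2=E(D_{11}\Gamma_{11})\le(ED_{11}^2)^{1/2}\,E\,s(Z).$$
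If $s\equiv0$, then $Y_{11}=0$ and the theorem follows. Otherwise $s(Z)>0$ almost surely, since $s^2$ is a polynomial.

The variable $A=\Gamma_{11}/s(Z)$ is standard normal and independent of $Z$. Hence $D^*=E(\Gamma\mid A)$ is feasible, and $D^*_{11}=A\,E\,s(Z)$. This proves the formula for $R_e(0)$. Evaluating the risk at $D^*$ proves the inequality once we show that $E(AY_{11})\ge0$.

Put $\tau=1/(2|Z_1|)-|Z_1|$ and $Z_j'=\operatorname{sign}(Z_1)Z_j$ for $j\ge2$. Then $Z'$ is standard normal and independent of $\tau$, and
$$\Gamma_{11}=2|Z_1|\Big(\tau Y_{11}-\sum_{j\ge2}Z_j'Y_{1j}\Big).$$
Let $N(t,z')$ be the standard deviation of $tY_{11}-\sum_{j\ge2}z_j'Y_{1j}$. Then $E(AY_{11})=E\,\psi(\tau)$, where $\psi(t)=E\,\partial_tN(t,Z')$ and the derivative is taken as zero where $N=0$.

The function $N$ is convex and Lipschitz in $t$, and even in $(t,z')$. So $\psi$ is bounded, nondecreasing and odd. It therefore suffices to prove $P(\tau>t)\ge P(\tau<-t)$ for $t\ge0$. Equivalently, we need
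$$k(r)=P(|Z_1|<r)-P\big(|Z_1|>1/(2r)\big)\ge0\qquad\text{for }0<r\le2^{-1/2}.$$

With $v=2r^2$, the derivative $k'(r)$ has the sign of $\log v-v/4+1/(4v)$. This function decreases from $+\infty$ on $(0,2-\sqrt3)$ and then increases to zero at $v=1$. Hence $k$ first increases and then decreases. Its endpoint values are $k(0+)=0$ and $k(2^{-1/2})=2\operatorname{erf}(1/2)-1>0$. So $k\ge0$. □

# Chapter 3. Examples

We check the conditions in two familiar models that are neither transformation models nor exponential families. A third example shows the role of A3. In each case, $\Theta$ is a bounded convex open set whose closure lies in the stated region, and $\hat\theta_n$ maximizes the likelihood over that closure.

## 3.1 Example 1—Gaussian mixture

The first numerical study of Cao (2013) uses the mixture $\lambda\phi_1+(1-\lambda)\phi_2$, where $\phi_j$ is the $N(\mu_j,\sigma_j^2)$ density and the variances are known. Take $0<\lambda<1$ and $\mu_1<\mu_2$.

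The derivatives of the log-density are polynomially bounded in $x$. The functions $\phi_j$ and $x\phi_j$ are linearly independent, so $F$ is positive definite. Thus A1 holds, and identifiability gives A2. Condition A3(b) is immediate. The successive $\lambda$-derivatives of $\log f$ are multiples of the powers of the nonconstant function $(\phi_1-\phi_2)/f$. They span an infinite-dimensional space, which gives A4.

An exact ancillary complement therefore exists for every $n\ge11$, and Theorems 2–4 apply.

## 3.2 Example 2—Student's distribution

Let the location $\mu$, the scale $\sigma>0$ and the degrees of freedom $k>0$ all be unknown. Then
$$\partial_x\log f=-\frac{(k+1)(x-\mu)}{k\sigma^2+(x-\mu)^2},$$
so A3(a) holds. The parameter derivatives of $\log f$ grow at most logarithmically, the three scores are linearly independent, and the model is identifiable. This gives A1 and A2. The complex poles of $\partial_x\log f$ move with $\mu$, which gives A4. All four theorems apply.

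## 3.3 Example 3—A model without exact complements

Let $X\sim N((\theta,\theta^r),I_2)$ with $\theta>0$ and $r\ne0,1$. Take $\hat\theta_n$ to be a function of the sample mean $\bar X$. Conditions A1, A2 and A4 hold. If $r$ is rational, A3(a) holds after taking a root of $\theta$ as the parameter.

Now let $r$ be irrational. Suppose that a bounded function of $\bar X$ has mean zero throughout the model. Its expectation $m(\mu_1,\mu_2)$ under an unrestricted mean vector extends to an entire function. By analytic continuation, $m(e^t,e^{rt})=0$ for all complex $t$. Adding multiples of $2\pi i$ to $t$ shows that $m(e^t,\cdot)$ vanishes on a dense subset of a circle. Hence $m\equiv0$, and $\bar X$ is boundedly complete.

By Basu's theorem, every exact ancillary is independent of $\bar X$. Only $D=0$ can occur, although the curvature is positive.

There is also no complement at any sample size. If there were, fixing a typical value of the independent ancillary would make $\bar X$ a function of $\hat\theta_n$ on $E_n$. But given $\hat\theta_n$ and $E_n$, the sample mean has a continuous distribution on a line.

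# Chapter 4. Conclusions and Future Work

## 4.1 Conclusions

For regular rational-score models and mixtures of Gaussian type, exact ancillary complements exist. Outside a closed null set of parameters, their effects on the conditional covariance at order $n^{-1/2}$ are exactly the solutions of (1.1).

The choice of information matrix then depends on how the ancillary is selected. By (2.5), the standardized conditional information is $I+n^{-1/2}E(Y_n\mid a_n)$. Its variability is asymptotically largest precisely when $a_n$ determines $Y_n$ in the sense of (2.7). So the criterion of Cox (1971) leads to the observed information, and Theorem 3(a) attains it with exact ancillaries. If no ancillary is preferred, Theorem 4 leads to the expected information. This extends the preference found by Cao (2013) from the unconditional target to the worst case over conditional targets.

## 4.2 Future work

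Our complements are limits of rapidly oscillating constructions and are not proposed for computation. We have not shown that they can be made smooth.

They are functions of the unordered sample, which may be larger than the minimal sufficient statistic. The results therefore do not address the question, discussed by Kagan and Malinovsky (2013), of ancillaries within the minimal sufficient statistic of a curved exponential family.

It also remains to decide whether the exceptional set can be removed, and to treat dependent or non-identically distributed observations.

# References

Amari, S. (1982). Geometrical theory of asymptotic ancillarity and conditional inference. *Biometrika* 69, 1–17.

Barndorff-Nielsen, O. (1980). Conditionality resolutions. *Biometrika* 67, 293–310.

Basu, D. (1964). Recovery of ancillary information. *Sankhyā A* 26, 3–16.

Cao, X. (2013). *Relative Performance of Expected and Observed Fisher Information in Covariance Estimation for Maximum Likelihood Estimates*. Dissertation, Johns Hopkins University. arXiv:1305.1056.

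Chèze, G. and Ollivier, F. (2026). Does the problem of the Nile have a solution? arXiv:2609.16025.

Cox, D. R. (1971). The choice between alternative ancillary statistics. *J. Roy. Statist. Soc. B* 33, 251–255.

Cox, D. R. (1980). Local ancillarity. *Biometrika* 67, 279–286.

De Lellis, C. and Székelyhidi, L. (2009). The Euler equations as a differential inclusion. *Ann. of Math.* 170, 1417–1436.

DiCiccio, T. (2008). Commentary on Efron and Hinkley (1978), as quoted in Cao (2013), Section 1.2.

Efron, B. (1975). Defining the curvature of a statistical problem. *Ann. Statist.* 3, 1189–1242.

Efron, B. and Hinkley, D. V. (1978). Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information. *Biometrika* 65, 457–487.

Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. A* 144, 285–307.

Fisher, R. A. (1936). Uncertain inference. *Proc. Amer. Acad. Arts Sci.* 71, 245–258.

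Fraser, A. M., Fraser, D. A. S. and Staicu, A.-M. (2010). Second order ancillary: A differential view from continuity. *Bernoulli* 16, 1208–1223.

Hallin, M., Werker, B. J. M. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Jiang, S. (2021). Relative performance of Fisher information in interval estimation. arXiv:2107.04620.

Kagan, A. M. and Malinovsky, Y. (2013). On the Nile problem by Sir Ronald Fisher. arXiv:1302.0924.

Lindsay, B. G. and Li, B. (1997). On second-order optimality of the observed Fisher information. *Ann. Statist.* 25, 2172–2199.

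Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

Skovgaard, I. M. (1985). A second-order investigation of asymptotic ancillarity. *Ann. Statist.* 13, 534–551.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 553–583.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.

Zeilberger, D. (1990). A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.* 32, 321–368.
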